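\documentclass[letterpaper,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\CS}{C_{\mathrm S}}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\Ib}{\bar I}
\newcommand{\qi}{\mathbf i}
\newcommand{\qj}{\mathbf j}
\newcommand{\qk}{\mathbf k}

\title{Nearly No Discussion versus No Discussion in Secret Key Agreement from Sources with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For memoryless multiterminal sources, Chan, Mukherjee, Vippathalla and Zhou showed that public discussion at asymptotically zero rate does not increase the secrecy capacity. We ask what such discussion is worth when the source has memory. We characterize the capacity at zero discussion rate for every stationary ergodic finite-alphabet source, with silent users and trusted and untrusted helpers, provided that at least one active user may speak. It is the least information rate that survives when the source is repeatedly resampled given the relative tail $\sigma$-fields of the active users. The formula is not single-letter, and it cannot be replaced by the entropy rate of a maximal common function. We then show that the equivalence with no discussion fails already for an irreducible aperiodic Markov chain with $24$ states. Without discussion its secrecy capacity is zero, while one public symbol gives a perfect key at the full entropy rate. More generally, for every odd prime $q$ there is a Markov source for which this jump occurs at $\log q+O(1)$ bits of discussion in total.
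\end{abstract}

\begin{IEEEkeywords}
Multiterminal secret key agreement; G\'acs--K\"orner common information; stationary ergodic source; Markov source; tail $\sigma$-field; Ramanujan graph.
\end{IEEEkeywords}

\section{Introduction}

Secret key agreement by public discussion was formulated for two users in \cite{maurer,ac} and for many users, with trusted and untrusted helpers, in \cite{cn}. Users who must stay silent were added in \cite{ga}. When nobody speaks, the problem is that of G\'acs and K\"orner \cite{gk}, who showed that two users with a memoryless source can agree on no more than the entropy of their maximal common function. Witsenhausen \cite{wit} explained the obstruction in terms of maximal correlation.

The next case is discussion of $o(n)$ bits about $n$ samples. It was conjectured in \cite{cmkz} that this gives the same capacity as no discussion. Chan, Mukherjee, Vippathalla and Zhou \cite{cmvz} proved the conjecture for all memoryless finite-alphabet sources, in the form
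\begin{equation}
\CS(0)=H(G|Z_D).\label{eq:iid}
\end{equation}
Here $G$ is the maximal common function of the active users, and $Z_D$ is observed by the untrusted helpers. In particular, it does not matter who is silent or what the trusted helpers observe. The converse was extended to positive discussion rates in \cite{chan}, and the two-user tradeoff was studied in \cite{lcv}. All these results assume independent samples. For general sources, the two-user capacity with unlimited discussion was studied in \cite{htw}, and an operational definition of the G\'acs--K\"orner common information appears in \cite{yt}. We know of no published counterpart of \eqref{eq:iid} for sources with memory.

In this work, we ask whether nearly no discussion is still the same as no discussion when the source has memory, and what replaces \eqref{eq:iid}. One might expect nothing to change for an irreducible aperiodic Markov chain, which forgets its past exponentially fast. We show that the two capacities of such a chain can be as far apart as possible: one is zero and the other is the entropy rate of the whole source. We also determine $\CS(0)$ for every stationary ergodic finite-alphabet source in the model of \cite{cmvz}, provided that some active user may speak. No mixing condition is needed. The answer can depend on the silent users and on the trusted helpers, and the formula shows exactly how.

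Several known ideas enter the proofs. Chains of conditionally independent variables were used in \cite{mm} to bound the common information of memoryless sources. Our use of tail $\sigma$-fields follows the Rokhlin--Sinai theory \cite{rs,glasner}. The coding scheme recovers a process of zero entropy rate from a sparse sample, in the spirit of Furstenberg's filtering theorem \cite{furst}, by the Occam's razor argument of \cite{behw}. The Markov source is built from the quaternion tiling of Mozes \cite{mozes}, read as an automaton as in \cite{gm}. The link between such automata and the Ramanujan graphs of \cite{lps,margulis} is known, and was recently developed in \cite{bgv}. Spectral lower bounds on the communication for key agreement appear, in an algorithmic setting, in \cite{gr}.

Section~\ref{sec:problem} gives the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the appendices.

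\section{Problem formulation}\label{sec:problem}

We use the model of \cite{cmvz}, except that the samples need not be independent. The finite set $V$ of users contains a set $A$ of at least two \emph{active users} and a disjoint set $D$ of \emph{untrusted helpers}. The other users are \emph{trusted helpers}. The users in a set $S\subseteq V$ are \emph{silent}, and those in
\[
B:=V\setminus S
\]
are \emph{vocal}. The source is a stationary ergodic process $Z=(Z(t)\mid t\in\mathbb Z)$ on a finite alphabet $\mathcal Z$, with components $Z(t)=(Z_i(t)\mid i\in V)$. For $C\subseteq V$, we write $Z_C=(Z_i\mid i\in C)$. A process without a time index stands for its whole two-sided trajectory, and
\[
X^n:=(X(1),\dots,X(n)),\qquad X^{\le t}:=(X(s)\mid s\le t),\qquad (\theta^tX)(s):=X(s+t).
\]
Logarithms are to base $2$.

User $i$ observes $Z_i^n$ and a private random variable $U_i$. The $U_i$ are independent of each other and of the source. The vocal users take turns to broadcast messages, each a function of the sender's observations and the earlier messages. Let $F$ be the transcript and $|F|$ the number of its values. A key $K$ with $|K|$ values is required to satisfy, for some functions $\phi_i$,
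\begin{align}
\Pr\{K=\phi_i(F,Z_i^n,U_i)\text{ for all }i\in A\}&\to1,\label{eq:rec}\\
\log|K|-H(K|F,Z_D^n,U_D)&=o(n).\label{eq:sec}
\end{align}
The capacity $\CS(0)$ is the supremum of the key rate $\liminf_n\frac1n\log|K|$ over such schemes with $\log|F|=o(n)$. No discussion is the case $S=V$. Wiretapper's side information is modelled by a silent untrusted helper.

For finite-valued jointly stationary processes $X,Y$ and a shift-invariant $\sigma$-field $\mathcal F$, the entropy and information rates are
\[
h(X|\mathcal F):=\lim_{n\to\infty}\tfrac1nH(X^n|\mathcal F),\qquad
\Ib(X\wedge Y|\mathcal F):=h(X|\mathcal F)-h(X|Y,\mathcal F).
\]

\section{Main results}\label{sec:results}

The maximal common function is replaced by the following construction.

\begin{definition}\label{def:resample}
The \emph{tail field} of an active user $i$ is
\begin{equation}
\T_i:=\bigcap_{m\ge0}\sigma\bigl(Z_i,\,Z_B^{\le-m}\bigr).\label{eq:tail}
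\end{equation}
Let $\kappa_i(z,\cdot)$ be the conditional law of $Z$ given $\T_i$, evaluated at the trajectory $z$. For a word $w=i_1\cdots i_k$ over $A$, run the Markov chain on trajectories
\[
Z^{(0)}=Z,\qquad Z^{(j)}\sim\kappa_{i_j}(Z^{(j-1)},\cdot)\quad(1\le j\le k).
\]
The \emph{resampled source} is $Q_w:=Z^{(k)}$.
\end{definition}

Thus $\T_i$ is what user $i$ would know from its own trajectory and the arbitrarily remote past of the vocal users. Each step keeps this information for one user and draws the rest afresh. Every $Z^{(j)}$ has the law of $Z$, and the $Z^{(j)}$ are jointly stationary because the tail fields are shift-invariant.

\begin{theorem}\label{thm:cap}
For every stationary ergodic finite-alphabet source, if at least one active user is vocal, then
\begin{equation}
\CS(0)=\inf_{w}\ \Ib(Z\wedge Q_w\,|\,Z_D),\label{eq:cap}
\end{equation}
where $w$ ranges over the finite words over $A$. Two rounds of discussion suffice: the vocal users publish their samples at $o(n)$ predetermined times, and then one active user sends a hash. If no active user is silent, the capacity is unchanged when all helpers are made silent.
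\end{theorem}

The proof is in Appendix~\ref{app:cap}. For a memoryless source, $\T_i=\sigma(Z_i)$ up to null sets, whatever $B$ is, and the resampling acts letter by letter. Every step preserves $G$, so every word gives at least $H(G|Z_D)$. If the word cycles through $A$, the product of the conditional expectations converges to the conditional expectation given $G$ \cite{halperin}, and the information tends to $H(G|Z_D)$. So \eqref{eq:cap} reduces to \eqref{eq:iid}.

With memory, the dependence of \eqref{eq:tail} on the vocal users is real.

\begin{example}\label{ex:erase}
Let $X$ be a sequence of independent fair bits. Let $E$ be an independent ergodic binary process with $h(E)=0$ and $\Pr\{E(t)=1\}=\frac12$, such as $\cdots0101\cdots$ with a random phase. Take $V=\{1,2,3\}$, $A=\{1,2\}$, $D=\emptyset$ and
\[
Z_1(t)=X(t),\qquad Z_2(t)=(E(t),E(t)X(t)),\qquad Z_3(t)=E(t).
\]
Here $\T_2=\sigma(Z_2)$ for every $B$. If $B=\{1\}$, then $\T_1=\sigma(X)$, and a step of user~$1$ replaces $E$ by an independent copy. A bit of $X$ survives the word $(12)^k$ only if $k$ independent copies of $E$ all keep it. Hence $\Ib(Z\wedge Q_{(12)^k})\le2^{-k}$ and $\CS(0)=0$.

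If $B=\{1,3\}$, then $\T_1=\sigma(Z)$, because a process of zero entropy rate is determined by its remote past. Now $\CS(0)=h(Z_2)=\frac12$. A trusted helper whose source has zero entropy rate has made the capacity positive.
\end{example}

One might hope to simplify \eqref{eq:cap} to the entropy rate of $\bigcap_{i\in A}\T_i$, in analogy with \eqref{eq:iid}. This is false even when samples two steps apart are independent.

\begin{example}\label{ex:blank}
Let $(s_j\mid j\in\mathbb Z)$ be independent and uniform on $\{0,1,\text{blank}\}$. Let $Z_1(t)$ be the word $s_{2t-1}s_{2t}$ and $Z_2(t)$ the word $s_{2t}s_{2t+1}$, both with blanks deleted. Take $A=B=V=\{1,2\}$.

By concatenating their samples, the users get the same string of about $4n/3$ fair bits, up to one letter at each end. User~$1$ aligns the strings by announcing its first $\lceil\sqrt n\rceil$ bits, so $\CS(0)\ge4/3$. However, $\T_1\cap\T_2$ is trivial, as shown in Appendix~\ref{app:blank}. The users share a string but no stationary way of placing it in time.
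\end{example}

We now compare nearly no discussion with no discussion. For an odd prime $p$, let $\Sigma_p$ be the set of quaternions $x$ with integer coordinates and norm $x\bar x=p$ that are congruent to $1$ or $\qi+\qj+\qk$ modulo $2$. We identify $x$ with $-x$. Then $|\Sigma_p|=p+1$. If $q$ is another odd prime, then for every $(a,x)\in\Sigma_q\times\Sigma_p$ there is a unique $(y,b)\in\Sigma_p\times\Sigma_q$ with
\begin{equation}
ax=yb.\label{eq:square}
\end{equation}
These classical facts are recalled in Appendix~\ref{app:lock}.

\begin{definition}
Consider the Markov chain $(a(t),x(t))$ on $\Sigma_q\times\Sigma_p$ with the following transitions. The equation $a(t)x(t)=y(t)a(t+1)$ determines $y(t)$ and $a(t+1)$, and $x(t+1)$ is drawn uniformly from $\Sigma_p\setminus\{\overline{x(t)}\}$. Run the chain in the uniform distribution, which is stationary. The \emph{$(p,q)$ quaternion source} is
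\[
Z_1(t):=x(t),\qquad Z_2(t):=y(t),\qquad A=V=\{1,2\}.
\]
\end{definition}

\begin{theorem}\label{thm:lock}
For every odd prime $q$ there are infinitely many odd primes $p\ne q$ such that
\begin{equation}
\operatorname{Re}(\bar a'a)^2-q^2\text{ is a quadratic non-residue modulo }p\text{ for all distinct }a,a'\in\Sigma_q.\label{eq:nonres}
\end{equation}
For any such $p$, the $(p,q)$ quaternion source has the following properties.
\begin{enumerate}
\item The pair $(Z_1(t),Z_2(t))$ is an irreducible aperiodic Markov chain with $(p+1)(q+1)$ states and entropy rate $\log p$.
\item For every $n$, one message from user~$1$ with at most $q^2+q+1$ values gives a uniform key of $(n-1)\log p$ bits that is independent of the message and recovered without error. A message with $m$ values does the same with error probability at most $q/m$.
\item For every $n$, the maximal correlation of $Z_1^n$ and $Z_2^n$ is at most $\rho:=2\sqrt q/(q+1)$. For fixed $m$, every scheme with $|F|\le m$ that has positive key rate and satisfies \eqref{eq:sec} has
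\begin{equation}
\limsup_{n\to\infty}\Pr\{\text{both users recover }K\}\le\rho\sqrt m<2\sqrt{m/q}.\label{eq:lock}
\end{equation}
Interaction and private randomization are allowed here.
\end{enumerate}
In particular, the capacity is $0$ with no discussion and $\log p$ with nearly no discussion.
\end{theorem}

The proof is in Appendix~\ref{app:lock}. A key of positive rate is recovered with asymptotic probability at most $\epsilon$ if $m\le\epsilon^2q/4$, and a key of full rate is recovered with probability at least $1-\epsilon$ if $m\ge q/\epsilon$. So the transition occurs at $\log q$ bits of discussion, in a window whose width is independent of $q$.

The theorem also shows that the hypothesis on vocal users in Theorem~\ref{thm:cap} cannot be dropped. The quaternion source has $h(Z|Z_i)=0$ for both users, so resampling loses no information rate. The right side of \eqref{eq:cap} is therefore $\log p$ even when $B=\emptyset$.

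\begin{example}
Take $q=3$ and $p=5$, so that
\[
\Sigma_3=\{\qi\pm\qj\pm\qk\},\qquad\Sigma_5=\{1\pm2\qi,\ 1\pm2\qj,\ 1\pm2\qk\}.
\]
One instance of \eqref{eq:square} is $(\qi+\qj+\qk)(1+2\qi)=(1-2\qk)(-\qi+\qj-\qk)$. Condition \eqref{eq:nonres} holds because $\operatorname{Re}(\bar a'a)=\pm1$ and $-8$ is not a square modulo $5$. The source has $24$ states, and each user has a six-letter alphabet. If user~$1$ announces its first letter, the users share $(n-1)\log5$ perfectly secret bits. If nobody speaks, they agree on a key of positive rate with asymptotic probability at most $\sqrt3/2$.
\end{example}

\section{Discussion}\label{sec:discussion}

For memoryless sources, \eqref{eq:iid} has three consequences: the key can be taken from a common function, the silent users and trusted helpers are irrelevant, and discussion of zero rate is useless. With memory, these fail by Example~\ref{ex:blank}, Example~\ref{ex:erase} and Theorem~\ref{thm:lock} respectively. What survives is that helpers need not speak when all active users may.

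The converse of \cite{cmvz} passes to a single letter and then applies a double Markov lemma to an exact limit. For a general ergodic source there is no single letter to pass to. The difficulty is that a small value of $h(W|Z_i)$ does not by itself make a process $W$ survive a resampling step. In Example~\ref{ex:erase}, for instance, $h(Z_2|Z_1)=0$, but resampling given $Z_1$ destroys half of $Z_2$. Lemma~\ref{lem:stable} shows that a nearly common process of nearly maximal entropy rate does survive resampling given the tail field.

Theorem~\ref{thm:cap} has three limitations. First, it does not cover the case in which every active user is silent, which we leave open. Theorem~\ref{thm:lock} suggests that a formula for that case must involve spectral quantities as well as entropy rates. Second, \eqref{eq:cap} is not single-letter. Each word gives an upper bound, but we have no bound on the length of word needed for a given accuracy. Third, the key we construct is secret in total variation, which implies \eqref{eq:sec}, but we do not claim \eqref{eq:sec} with $o(1)$ in place of $o(n)$.

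\appendices

\section{Proof of Theorem~\ref{thm:cap}}\label{app:cap}

Let user $1$ be active and vocal, and let $C^*$ be the right side of \eqref{eq:cap}. We collect some tools, then prove achievability, then the converse.

\subsection{Preliminaries}

For finite-valued jointly stationary processes, ergodic or not, and a shift-invariant $\mathcal F$, we use the standard identities \cite{glasner}
\begin{align}
h(X|\mathcal F)&=H(X(1)|X^{\le0},\mathcal F),\label{eq:past}\\
h(X,Y|\mathcal F)&=h(Y|\mathcal F)+h(X|Y,\mathcal F),\label{eq:chain}\\
h(X|Y)&=\lim_n\tfrac1nH(X^n|Y^n)=\inf_n\tfrac1nH(X^n|Y^n).\label{eq:inf}
\end{align}
By \eqref{eq:chain}, $\Ib$ is symmetric and obeys the usual chain rule. Taking conditionally independent copies over a shift-invariant $\sigma$-field preserves joint stationarity. The \emph{defect} of a finite-valued process $W$ jointly stationary with $Z$ is
\[
d(W):=\max_{i\in A}h(W|Z_i).
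\]

The first lemma is a relative form of the Rokhlin--Sinai argument.

\begin{lemma}\label{lem:tail}
Let $i\in A$.
\begin{enumerate}
\item[(a)] We have $h(Z|\T_i)=h(Z|Z_i)$. If $L=L(Z)$ is finite-valued and $\T_i$-measurable and $N(t):=L(\theta^tZ)$, then $h(N|Z_i)=0$.
\item[(b)] Let $Y_1,Y_2,\dots$ be finite-valued processes, each jointly stationary with $Z$, such that $h(Y_k|Z_i)\to0$. Then for every bounded measurable function $f$ of $Z_B$,
\[
\E\bigl|\E[f|\T_i,Y_k]-\E[f|\T_i]\bigr|\to0.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) The first claim follows from \eqref{eq:past} and the inclusions $\sigma(Z_i)\subseteq\T_i\subseteq\sigma(Z_i,Z^{\le0})$. Since $N$ is a function of $Z$,
\[
h(N|Z_i)=h(Z|Z_i)-h(Z|N,Z_i)\le h(Z|Z_i)-h(Z|\T_i)=0.
\]

(b) By approximation in $L^1$ and stationarity, we may take $f$ to be a function of $Z_B^\ell$. By Pinsker's inequality, it then suffices to show that $I(Z_B^\ell\wedge Y_k|\T_i)\to0$.

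Fix $\eta>0$. By backward martingale convergence, there is an $m\ge0$ with
\[
H(Z_B^\ell|Z_i,Z_B^{\le-m})\ge H(Z_B^\ell|\T_i)-\eta.
\]
Put $g=\ell+m$, and let $\xi_j$ be the block of $Z_B$ at times $jg+1,\dots,jg+\ell$. The field $\sigma(Z_i,Z_B^{\le jg-m})$ contains $\T_i$ and determines $\xi_0,\dots,\xi_{j-1}$. The chain rule and stationarity give
\begin{align*}
H(\xi_0,\dots,\xi_{r-1}|\T_i)&\ge r\bigl(H(Z_B^\ell|\T_i)-\eta\bigr),\\
H(\xi_0,\dots,\xi_{r-1}|\T_i,Y_k)&\le rH(Z_B^\ell|\T_i,Y_k).
\end{align*}
The difference of the left sides is at most $I(Z_B^{rg}\wedge Y_k|\T_i)$. Dividing by $r$ and letting $r\to\infty$,
\[
I(Z_B^\ell\wedge Y_k|\T_i)\le\eta+g\,\Ib(Z_B\wedge Y_k|\T_i)\le\eta+g\,h(Y_k|Z_i).
\]
Let $k\to\infty$ and then $\eta\to0$.
\end{IEEEproof}

The second lemma turns a single random variable into a stationary process. Fix $\ell\ge1$. Let $M$ be a stationary renewal process of \emph{marked} times, independent of $Z$, whose gaps are uniform on $\{\ell,\ell+1\}$. Its density and entropy rate are at most $1/\ell$. It is a function of an irreducible aperiodic finite Markov chain, hence mixing, so $(Z,M)$ is ergodic.

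Let $L=L(Z,U)$ be finite-valued, where $U$ is independent of $Z$. With fresh independent copies $U(t)$ of $U$, define the \emph{$\ell$-spreading} of $L$ by
\[
W(t):=\begin{cases}L(\theta^tZ,U(t))&\text{if $t$ is marked,}\\ {*}&\text{otherwise,}\end{cases}
\]
where $*$ is a new symbol.

\begin{lemma}\label{lem:spread}
There are numbers $\tau_\ell\to0$, depending only on the source and $D$, such that
\[
h(W|Z_i)\le\frac{H(L|Z_i^\ell)+1}{\ell}\quad(i\in A),\qquad
h(W|Z_D)\ge\frac{H(L|Z_D^\ell)-H(L|Z_1^\ell)}{\ell}-\tau_\ell.
\]
\end{lemma}

\begin{IEEEproof}
The first bound follows from $h(W|Z_i)\le h(M)+H(W(0)|M,Z_i)$.

For the second, note that $W$ determines $M$. Given $M$, time splits into the blocks $t+1,\dots,t+\ell$ that follow the marks $t$, and a remainder of density at most $1/\ell$. Hence
\[
h(Z|W,Z_D)\le\tfrac1\ell H(Z^\ell|L,Z_D^\ell)+\tfrac1\ell\log|\mathcal Z|.
\]
It follows that
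\[
h(W|Z_D)\ge h(Z|Z_D)-h(Z|W,Z_D)\ge\tfrac1\ell I(L\wedge Z^\ell|Z_D^\ell)-\tau_\ell,
\]
where $\tau_\ell:=\frac1\ell H(Z^\ell|Z_D^\ell)-h(Z|Z_D)+\frac1\ell\log|\mathcal Z|$. Finally, $I(L\wedge Z^\ell|Z_D^\ell)\ge H(L|Z_D^\ell)-H(L|Z_1^\ell)$.
\end{IEEEproof}

We also use three published results.
\begin{itemize}
\item \emph{Strong functional representation lemma} \cite{le}. If $X,Y$ take values in Polish spaces and $I:=I(X\wedge Y)<\infty$, then there are a variable $U$ independent of $X$ and a function $g$ such that $(X,g(X,U))$ has the law of $(X,Y)$ and $H(g(X,U)|U)\le I+\log(I+1)+4$.
\item \emph{Shannon--McMillan theorem} \cite{glasner}. For a finite-valued ergodic pair $(X,Y)$, we have $-\frac1n\log P(X^n|Y^n)\to h(X|Y)$ in probability. So some list of size $2^{nh(X|Y)+o(n)}$ determined by $Y^n$ contains $X^n$ with probability tending to $1$. Any such list of strictly smaller exponential rate contains $X^n$ with probability tending to $0$.
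\item \emph{Leftover hash lemma} (see, e.g., \cite{htw}). If $\Pr\{P_{X|Y}(X|Y)>2^{-\lambda}\}\le\epsilon$, then some $k$-bit function of $X$ is, jointly with $Y$, within total variation distance $2\epsilon+2^{(k-\lambda)/2}$ of a uniform string independent of $Y$.
\end{itemize}

\subsection{Proof of achievability}

\emph{Step 1: choosing a word.} Put $\Phi(w):=\Ib(Z\wedge Q_w)$. In the chain of the word $iw$, the processes $Z$ and $Q_{iw}$ are conditionally independent given $\T_i$. By Lemma~\ref{lem:tail}(a),
\[
h(Z|Z_i,Q_{iw})\ge h(Z|\T_i,Q_{iw})=h(Z|\T_i)=h(Z|Z_i).
\]
Hence $\Phi(iw)=\Ib(Z_i\wedge Q_{iw})$. Since $Z_i=Z_i^{(1)}$, the pair $(Z_i,Q_{iw})$ has the law of $(Z_i,Q_w)$. Therefore
\begin{equation}
\Phi(w)-\Phi(iw)=\Ib(Z\wedge Q_w|Z_i)\ge0.\label{eq:drop}
\end{equation}

Fix $\epsilon\in(0,\frac14)$. Choose $w'$ with $\Phi(w')\le\inf\Phi+\epsilon$, and put $w=1w'$ and $Q=Q_w$. By \eqref{eq:drop}, $\Phi(w)\le\inf\Phi+\epsilon$ too. Applying \eqref{eq:drop} again, and using the definition of $C^*$,
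\begin{equation}
\Ib(Z\wedge Q|Z_i)\le\epsilon\quad(i\in A),\qquad\Ib(Z\wedge Q|Z_D)\ge C^*.\label{eq:Q}
\end{equation}

\emph{Step 2: replacing $Q$ by a function of the source.} Let $\Theta$ be the random probability vector $P_{Q^\ell|Z}$. It is $\T_1$-measurable because $w$ begins with $1$. Also $I(\Theta\wedge Q^\ell)=I(Z\wedge Q^\ell)=\ell\Phi(w)+o(\ell)$.

Apply the strong functional representation lemma to $(\Theta,Q^\ell)$, take $U$ independent of $Z$, and put $\tilde Q=g(\Theta,U)$. Then $(Z,\tilde Q)$ has the law of $(Z,Q^\ell)$. By \eqref{eq:Q}, for $i\in A$,
\begin{align*}
H(\tilde Q|U,Z_i^\ell)&=H(\tilde Q|U)-I(\tilde Q,U\wedge Z_i^\ell)\le\ell\Phi(w)-I(Q^\ell\wedge Z_i^\ell)+o(\ell)\le\ell\epsilon+o(\ell),\\
H(\tilde Q|U,Z_D^\ell)&\ge I(\tilde Q,U\wedge Z^\ell|Z_D^\ell)\ge I(Q^\ell\wedge Z^\ell|Z_D^\ell)\ge\ell C^*-o(\ell).
\end{align*}
For a value $u$ of $U$, put $L_u=g(\Theta,u)$ and
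\[
\alpha(u):=\tfrac1\ell H(L_u|Z_D^\ell),\qquad\beta(u):=\tfrac1\ell\sum_{i\in A}H(L_u|Z_i^\ell).
\]
For every large $\ell$, averaging over $U$ gives a $u$ with
\[
\alpha(u)-\beta(u)/\sqrt\epsilon\ge C^*-\epsilon-2|A|\sqrt\epsilon.
\]
Since $\alpha(u)\le\beta(u)+\log|\mathcal Z|$, this forces $\beta(u)=O(\sqrt\epsilon)$ and $\alpha(u)\ge C^*-O(\sqrt\epsilon)$. The constants depend only on $|A|$ and $|\mathcal Z|$.

Now fix $\delta>0$, and take $\epsilon$ small and then $\ell$ large. By Lemma~\ref{lem:spread}, the $\ell$-spreading $W$ of the $\T_1$-measurable variable $L:=L_u$ satisfies
\begin{equation}
d(W)\le\delta,\qquad h(W|Z_D)\ge C^*-\delta.\label{eq:W}
\end{equation}
Put $N(t):=L(\theta^tZ)$. The process $(Z,N,W)$ is a stationary function of $(Z,M)$, so it is ergodic.

\emph{Step 3: the first round.} Choose $\eta>0$ so that Hamming balls of radius $5\eta n$ over the alphabet of $W$ have at most $2^{n\delta}$ elements. By Lemma~\ref{lem:tail}(a), $h(N|Z_1)=0$. So user~$1$ can form a list of at most $2^{e_n}$ sequences, with $1\le e_n=o(n)$, that contains $N^n$ with probability tending to $1$.

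Since $1\in B$, we have $\T_1\subseteq\sigma(Z_B)$. Hence there is a sliding-window function
\[
\tilde N(t)=\psi(Z_B(t-c),\dots,Z_B(t+c))\quad\text{with}\quad\Pr\{\tilde N(t)\ne N(t)\}<\eta.
\]
By the ergodic theorem, with probability tending to $1$, the two processes disagree on at most a fraction $\eta$ of the times in $(c,n-c]$.

Draw $s=\lceil\sqrt{ne_n}\rceil$ independent uniform times from this interval. The vocal users publish their samples in the windows around these times, using $o(n)$ bits. This reveals $\tilde N$ at the sampled times. User~$1$ picks a member $\hat N^n$ of its list with the fewest disagreements with $\tilde N$ on the sample.

Given $Z^n$, apply Hoeffding's inequality and a union bound over the list. Except with probability $2^{e_n+1}\exp(-2s\eta^2)\to0$, every member's frequency of disagreement with $\tilde N$ on the sample is within $\eta$ of its frequency on the interval. So, with probability tending to $1$, the sequence $\hat N^n$ differs from $\tilde N$ on at most a fraction $3\eta$ of the interval, and from $N^n$ in at most $5\eta n$ places. By averaging, the sampled times can be fixed in advance.

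User~$1$ now generates the marks privately and replaces the unmarked entries of $\hat N^n$ by $*$. The result $\hat W^n$ is within distance $5\eta n$ of $W^n$ with probability tending to $1$.

\emph{Step 4: the second round and the key.} By \eqref{eq:W}, every active user has a list of size $2^{2n\delta}$ that contains $W^n$ with probability tending to $1$. Its Hamming neighbourhood is a list of size at most $2^{3n\delta}$ for $\hat W^n$. User~$1$ announces a universal hash of $\hat W^n$ with $\lceil4n\delta\rceil$ bits. For some fixed hash function, all active users recover $\hat W^n$ with probability tending to $1$.

Call a sequence \emph{likely} for $(z_D^n,f)$ if $\hat W^n$ equals it with conditional probability greater than $2^{-n(C^*-8\delta)}$ given $Z_D^n=z_D^n$ and $F=f$. For fixed $z_D^n$, collect the likely sequences over all $f$ and take their Hamming neighbourhood. This list has size at most
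\[
2^{n(C^*-8\delta)}\cdot2^{4n\delta+o(n)}\cdot2^{n\delta}=2^{n(C^*-3\delta)+o(n)}.
\]
By \eqref{eq:W}, it contains $W^n$ with probability tending to $0$. Hence $\hat W^n$ is likely with probability tending to $0$.

There is nothing to prove if $C^*=0$, so assume $9\delta<C^*$. The leftover hash lemma gives a key of rate $C^*-9\delta$ that is asymptotically uniform and independent of $(F,Z_D^n)$ in total variation. Since $U_D$ is unused and $\log|K|=O(n)$, this implies \eqref{eq:sec}. The discussion has $4n\delta+o(n)$ bits. Letting $\delta$ tend to $0$ slowly enough with $n$ gives $\CS(0)\ge C^*$.

\subsection{Proof of converse}

Call a finite-valued process $W$, jointly stationary with $Z$, \emph{admissible} if $W$ and $Z_A$ are conditionally independent given $Z_B$. To \emph{attach} an admissible process $Y$ means to generate it from $Z_B$ through $P_{Y|Z_B}$, conditionally independently of everything else. This preserves the law of $(Y,Z_A,Z_B)$. If $Y$ is attached and $W$ is admissible, then $(W,Y)$ is admissible with defect at most $d(W)+d(Y)$.

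For $\delta>0$, define
\[
J(\delta):=\sup\{h(W)\mid W\text{ admissible},\ d(W)\le\delta\},\qquad J_0:=\lim_{\delta\downarrow0}J(\delta),\qquad\gamma(\delta):=J(2\delta)-J_0.
\]
The function $J$ is non-decreasing and $J(\delta)\le h(Z)+\delta$, so $\gamma(\delta)\to0$ as $\delta\downarrow0$. The next lemma takes the place of the double Markov lemma in \cite{cmvz}.

\begin{lemma}\label{lem:stable}
Let $W$ be admissible with $d(W)\le\delta$, let $i\in A$, and let $W'$ be a conditionally independent copy of $W$ given $\T_i$. Then
\[
h(W,W')\le J_0+2\gamma(\delta)+2\delta.
\]
\end{lemma}

\begin{IEEEproof}
Attach admissible processes $Y_k$ with $d(Y_k)\to0$ and $h(Y_k)\to J_0$. For large $k$, the pair $(W,Y_k)$ has defect at most $2\delta$, so $h(W|Y_k)\le J(2\delta)-h(Y_k)$.

Let $W_k'$ be a conditionally independent copy of $W$ given $(\T_i,Y_k)$. Since $(W_k',Y_k)$ has the law of $(W,Y_k)$,
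\begin{equation}
\Ib(Z_i\wedge W,W_k')\le h(W,W_k')\le h(Y_k)+2h(W|Y_k)\le2J(2\delta)-h(Y_k).\label{eq:copy}
\end{equation}
The right side tends to $J_0+2\gamma(\delta)$.

Fix $\ell$ and a value $v$ of $W^\ell$, and put $f=\Pr\{W^\ell=v|Z_B\}$. The process $W$ is conditionally independent of $(Z_A,Y_k)$ given $Z_B$, and $\T_i\subseteq\sigma(Z_A,Z_B)$. Therefore
\[
\Pr\{W^\ell=v|\T_i,Y_k\}=\E[f|\T_i,Y_k],\qquad\Pr\{W^\ell=v|\T_i\}=\E[f|\T_i].
\]
By Lemma~\ref{lem:tail}(b), the difference tends to $0$ in $L^1$. Since $Z_i$ is $\T_i$-measurable, the law of $(Z_i^\ell,W^\ell,(W_k')^\ell)$ converges to that of $(Z_i^\ell,W^\ell,(W')^\ell)$. By \eqref{eq:inf},
\[
\limsup_{k\to\infty}h(Z_i|W,W_k')\le\inf_\ell\tfrac1\ell H(Z_i^\ell|W^\ell,(W')^\ell)=h(Z_i|W,W').
\]
Subtracting from $h(Z_i)$ and using \eqref{eq:copy} gives $\Ib(Z_i\wedge W,W')\le J_0+2\gamma(\delta)$. It remains to add $h(W,W'|Z_i)\le2h(W|Z_i)\le2\delta$.
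\end{IEEEproof}

Consider a scheme with key rate $R$ and $\log|F|=o(n)$. Let $\epsilon_n\to0$ be its error probability, and put $\zeta_n:=1+\epsilon_n\log|K|$. By Fano's inequality, $H(K|Z_i^n,U_i)\le\log|F|+\zeta_n$ for $i\in A$. For another active user $j$, the variable $U_i$ is independent of $(Z_i^n,Z_j^n,U_j)$, so
\[
I(K\wedge U_i|Z_i^n)\le I(K\wedge U_i|Z_i^n,Z_j^n,U_j)\le H(K|Z_j^n,U_j)\le\log|F|+\zeta_n.
\]
Hence $H(K|Z_i^n)\le2\log|F|+2\zeta_n$. With \eqref{eq:sec}, this gives $(1-2\epsilon_n)\log|K|=O(n)$, and so $\zeta_n=o(n)$.

Let $L:=\phi_1(F,Z_1^n,U_1)$. By Fano's inequality again, and by \eqref{eq:sec},
\[
H(L|Z_i^n)=o(n)\quad(i\in A),\qquad H(L|Z_D^n)\ge nR-o(n).
\]
Since user~$1$ is vocal, $L$ is a function of $(Z_B^n,U_B)$, and its $n$-spreading is admissible.

Fix $\delta>0$. By Lemma~\ref{lem:spread}, for large $n$ this spreading has defect at most $\delta/2$ and entropy rate at least $R-\delta$ given $Z_D$. Attach an admissible process with defect at most $\delta/2$ and entropy rate at least $J_0-\delta$. Together they form an admissible process $W$ with
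\begin{equation}
d(W)\le\delta,\qquad h(W)\ge J_0-\delta,\qquad h(W|Z_D)\ge R-\delta.\label{eq:max}
\end{equation}

Fix a word $w=i_1\cdots i_k$ and run its chain. Given the chain, draw $W^{(j)}$ from $P_{W|Z}(\cdot|Z^{(j)})$, independently for $j=0,\dots,k$, and identify $W^{(0)}$ with $W$. Given $Z^{(j-1)}=z$, the process $W^{(j)}$ is independent of $W^{(j-1)}$ and has law
\[
\int P_{W|Z}(\cdot|z')\,\kappa_{i_j}(z,dz'),
\]
which is the conditional law of $W$ given $\T_{i_j}$. So $(W^{(j-1)},W^{(j)})$ has the law of the pair in Lemma~\ref{lem:stable}. By \eqref{eq:max},
\[
h(W^{(j-1)}|W^{(j)})\le2\gamma(\delta)+3\delta.
\]
Also $h(W^{(k)}|Q_w)=h(W|Z)\le\delta$. Adding these bounds,
\[
h(W|Q_w)\le k(2\gamma(\delta)+3\delta)+\delta.
\]
Since $W$ and $Q_w$ are conditionally independent given $Z$,
\begin{align*}
R-\delta\le h(W|Z_D)&\le\Ib(W\wedge Q_w|Z_D)+h(W|Q_w)\\
&\le\Ib(Z\wedge Q_w|Z_D)+k(2\gamma(\delta)+3\delta)+\delta.
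\end{align*}
Letting $\delta\downarrow0$ with $w$ fixed, and then taking the infimum over $w$, gives $R\le C^*$.

Finally, suppose that $A\subseteq B$. The converse used the fact that $B$ is the set of vocal users only to see that the spreading of $L$ is admissible. If $B$ is replaced by $A$ in \eqref{eq:tail} and in the definitions above, every process is admissible. So the converse also bounds $\CS(0)$ by \eqref{eq:cap} computed with $B=A$, and that rate is achievable with all helpers silent. This completes the proof.

\section{Proof of Theorem~\ref{thm:lock}}\label{app:lock}

\subsection{Quaternions and lattices}

The facts in this subsection are classical \cite{lps,lub,dsv,serre}. Integer quaternions congruent to $1$ or $\qi+\qj+\qk$ modulo $2$ are closed under products and conjugation. By Jacobi's theorem, there are $8(p+1)$ integer quaternions of norm $p$. In each, exactly one coordinate differs in parity from the other three. So exactly two of its eight left multiples by units satisfy the congruence, and they differ by a sign. Hence $|\Sigma_p|=p+1$.

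Over the $p$-adic integers $\mathbb Z_p$, the quaternions are isomorphic to the $2\times2$ matrices. The norm becomes the determinant, and twice the real part becomes the trace. Fix such an isomorphism and let quaternions act on $\Omega_p:=\mathbb Z_p^2$. The elements of $\Sigma_q$ act invertibly.

The map $x\mapsto x\Omega_p$ is a bijection from $\Sigma_p$ to the $p+1$ sublattices of index $p$. Indeed, if $x\Omega_p=x'\Omega_p$, then $\bar xx'/p$ preserves $\Omega_p$, so it has integer coordinates. It has norm $1$ and satisfies the congruence, so it is $\pm1$.

Equation \eqref{eq:square} forces $y\Omega_p=ax\Omega_p$, which determines $y$. For this $y$, the quaternion $b=\bar yax/p$ preserves $\Omega_p$, so it lies in $\Sigma_q$. This proves existence and uniqueness in \eqref{eq:square}. That equation can also be written as
\begin{equation}
\bar ay=x\bar b,\qquad b\bar x=\bar ya,\qquad\bar x\bar a=\bar b\bar y.\label{eq:sym}
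\end{equation}

Call a word $x_1\cdots x_n$ over $\Sigma_p$ \emph{reduced} if $x_{t+1}\ne\bar x_t$ for all $t$. Put $\Lambda_t=x_1\cdots x_t\Omega_p$. As $x_{t+1}$ varies, $\Lambda_{t+1}$ runs through the sublattices of index $p$ in $\Lambda_t$, and the choice $\bar x_t$ gives $p\Lambda_{t-1}$. Reduced words are thus the non-backtracking paths from $\Omega_p$ in the tree of lattices \cite[Ch.~II]{serre}. Consequently,
\begin{equation}
(x_1,\dots,x_n)\mapsto x_1\cdots x_n\Omega_p\label{eq:bij}
\end{equation}
is a bijection from the reduced words to the sublattices with cyclic quotient of order $p^n$. Reduction modulo $p^n$ identifies these sublattices with the projective line $\mathbb P^1(\mathbb Z/p^n)$.

We use the following theorem of Lubotzky, Phillips and Sarnak \cite{lps} and Margulis \cite{margulis}. For general moduli, it is the Ramanujan property of congruence quotients of the tree, together with strong approximation \cite[Ch.~7]{lub}. The generators for primes congruent to $3$ modulo $4$ are treated in \cite{dsv}.

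\begin{quote}
Let $p,q$ be distinct odd primes and $n\ge1$. The subgroup $\Gamma$ of $\mathrm{PGL}_2(\mathbb Z/p^n)$ generated by $\Sigma_q$ contains the image of $\mathrm{SL}_2(\mathbb Z/p^n)$. Every eigenvalue of its Cayley multigraph, other than $\pm(q+1)$, has absolute value at most $2\sqrt q$.
\end{quote}

\begin{lemma}\label{lem:spec}
For distinct odd primes $p,q$ and $n\ge1$, the operator
\[
(Tf)(v):=\frac1{q+1}\sum_{a\in\Sigma_q}f(av)
\]
on functions on $\mathbb P^1(\mathbb Z/p^n)$ is symmetric. On functions of mean zero, its norm is at most $2\sqrt q/(q+1)$.
\end{lemma}

\begin{IEEEproof}
The operator is symmetric because $\bar a$ acts as $a^{-1}$. The group $\mathrm{SL}_2(\mathbb Z/p^n)$ acts transitively, and hence so does $\Gamma$. So every eigenfunction $f$ lifts to a non-zero eigenfunction $g\mapsto f(gv_0)$ of the Cayley multigraph, for any fixed point $v_0$.

It remains to treat the eigenvalues $\lambda=\pm1$. Equality in the triangle inequality in $L^2$ gives $f(av)=\lambda f(v)$ for all $a$ and $v$. So $f$ transforms under $\Gamma$ by a homomorphism to $\{\pm1\}$. The group $\mathrm{SL}_2(\mathbb Z/p^n)$ is generated by elementary matrices, which have odd order, so it leaves $f$ invariant. Thus $f$ is constant.
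\end{IEEEproof}

\subsection{The Markov property and achievability}

By Dirichlet's theorem, there are infinitely many primes $p\equiv-1$ modulo $8\,(q^2)!$. By quadratic reciprocity and its supplements, every prime up to $q^2$ is a square modulo such a $p$, and $-1$ is not. For distinct $a,a'\in\Sigma_q$, the Cauchy--Schwarz inequality gives $1\le q^2-\operatorname{Re}(\bar a'a)^2\le q^2$. Hence \eqref{eq:nonres} holds.

Now assume \eqref{eq:nonres}. We claim that $(x,y)$ determines $a$ in \eqref{eq:square}. If $ax=yb$ and $a'x=yb'$, then $\bar a'a$ preserves the line $x\Omega_p/p\Omega_p$. So its characteristic polynomial $\lambda^2-2\operatorname{Re}(\bar a'a)\lambda+q^2$ has a root modulo $p$, and \eqref{eq:nonres} forces $a=a'$. The source is therefore a relabelling of the chain $(a(t),x(t))$. It is Markov with $(p+1)(q+1)$ states. Every state has $p$ equally likely successors, so the entropy rate is $\log p$.

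The transition operator of this chain is $\Pi\Delta$, where
\[
(\Pi f)(a,x):=f(b,\bar x)\quad\text{for }ax=yb,\qquad(\Delta f)(a,x):=\frac1p\sum_{x'\ne x}f(a,x').
\]
By the second equation in \eqref{eq:sym}, $\Pi$ is induced by an involution of the states. Also $\Delta$ is symmetric and stochastic. So the uniform distribution is stationary, and there are no transient states.

The operator $\Delta$ is the identity on functions of $a$ alone, and is $-1/p$ times the identity on their orthogonal complement. Suppose $\Pi\Delta f=\lambda f$ with $f\ne0$ and $|\lambda|=1$. Then $\|\Delta f\|=\|f\|$, so $f$ depends only on $a$, and $f(b)=\lambda f(a)$ whenever $ax=yb$.

Identify $a$ with the point $\bar a\Omega_q$ of $\mathbb P^1(\mathbb Z/q)$. The third equation in \eqref{eq:sym} says that $b$ is the image of $a$ under $\bar x$. So $f$ is an eigenfunction, with eigenvalue $\lambda$, of the operator in Lemma~\ref{lem:spec} with $p$ and $q$ exchanged and $n=1$. Hence $f$ is constant. The chain is therefore irreducible and aperiodic, which proves part~1.

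For part~2, let the key list, for $t=2,\dots,n$, the position of $x(t)$ among its $p$ allowed values. It is uniform on $p^{n-1}$ values and independent of $x(1)$. If user~$2$ learns $x(1)$, it finds $a(1)$ from $(x(1),y(1))$. By the first equation in \eqref{eq:sym}, $(a(t),y(t))$ determines $(x(t),a(t+1))$. So user~$2$ recovers all of $Z_1^n$.

It remains to convey $x(1)$. Each $x$ is compatible with at most $q+1$ values of $y$, and each $y$ with at most $q+1$ values of $x$. Join two values of $x$ if they are compatible with a common $y$. This graph has degree at most $q(q+1)$, so it has a proper colouring with $q^2+q+1$ colours. User~$1$ announces the colour of $x(1)$. With a uniformly random $m$-colouring instead, another candidate of user~$2$ has the announced colour with probability at most $q/m$, and some fixed colouring does as well.

\subsection{Proof of converse}

The word $Z_1^n$ is uniform on the reduced words, and $a(1)$ is uniform and independent of it. Multiplying the defining equations gives
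\[
a(1)\,x(1)\cdots x(n)\,\Omega_p=y(1)\cdots y(n)\,\Omega_p.
\]
The left side has cyclic quotient, so $Z_2^n$ is also reduced. Under \eqref{eq:bij}, the pair $(Z_1^n,Z_2^n)$ is thus $(v,av)$, with $v$ uniform on $\mathbb P^1(\mathbb Z/p^n)$ and $a$ independent and uniform on $\Sigma_q$. By Lemma~\ref{lem:spec}, its maximal correlation is at most $\rho$.

Consider a scheme with $|F|\le m$, and let $K_1,K_2$ be the users' estimates of $K$. Fix a transcript $f$ and a key value $k$. Let $u_{fk}(z_1^n)$ be the probability, over $U_1$, that user~$1$ sends its messages in $f$ and outputs $k$ when it observes $z_1^n$ and receives the other messages in $f$. Define $v_{fk}(z_2^n)$ likewise. Then
\[
\Pr\{F=f,\ K_1=K_2=k\}=\E[u_{fk}(Z_1^n)v_{fk}(Z_2^n)].
\]
Put $\pi_{fk}:=\E u_{fk}\,\E v_{fk}$. A function with values in $[0,1]$ has variance at most its mean, so
\begin{equation}
\Pr\{F=f,\ K_1=K_2=k\}\le\pi_{fk}+\rho\sqrt{\pi_{fk}}.\label{eq:mix}
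\end{equation}

Let $u_f=\sum_ku_{fk}$ and $v_f=\sum_kv_{fk}$. For any two inputs, whether or not they can occur together, and any private randomness, at most one transcript is consistent with both users. Hence $\sum_fu_f(z_1^n)v_f(z_2^n)\le1$, and so $\sum_f\E u_f\,\E v_f\le1$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}
\sum_{f,k}\sqrt{\pi_{fk}}\le\sum_f\sqrt{\E u_f\,\E v_f}\le\sqrt m.\label{eq:cs}
\end{equation}

Fix $\alpha\in(0,1)$, and call $k$ \emph{heavy} if $\Pr\{K=k\}>\alpha$. If $k$ is not heavy, then by \eqref{eq:mix},
\[
\Pr\{F=f,\ K=K_1=K_2=k\}\le\min\{\alpha,\pi_{fk}\}+\rho\sqrt{\pi_{fk}}\le(\sqrt\alpha+\rho)\sqrt{\pi_{fk}}.
\]
Let $\mu$ be the total probability of the heavy values. Summing and using \eqref{eq:cs},
\[
\Pr\{K=K_1=K_2\}\le\mu+(\sqrt\alpha+\rho)\sqrt m.
\]
There are at most $1/\alpha$ heavy values, so $H(K)\le1+\log(1/\alpha)+(1-\mu)\log|K|$. By \eqref{eq:sec}, $\mu\log|K|=o(n)$. Since the key rate is positive, $\mu\to0$. Letting $n\to\infty$ and then $\alpha\to0$ proves \eqref{eq:lock}. For $m=1$ the bound is $\rho<1$, so the capacity with no discussion is zero.

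\section{Proof of the claim in Example~\ref{ex:blank}}\label{app:blank}

Given $Z_1$, the pairs $(s_{2t-1},s_{2t})$ are independent. So for a function $f$ of finitely many $s_j$, we have $\E[f|Z_1,Z^{\le-m}]=\E[f|Z_1]$ for large $m$. Hence $\T_1=\sigma(Z_1)$ up to null sets, and likewise $\T_2=\sigma(Z_2)$.

Consider the map that exchanges $s_j$ and $s_{j+1}$ if one of them is blank. It preserves the measure. It also preserves $Z_1$ if $j$ is odd and $Z_2$ if $j$ is even. An event $E\in\T_1\cap\T_2$ is therefore almost surely invariant under all these maps. The maps with $-n\le j<n$ generate all rearrangements of the blanks in $[-n,n]$. So $E$ belongs, up to a null set, to the field $\mathcal H_n$ generated by the symbols outside $[-n,n]$ and the word $s_{-n}\cdots s_n$ with blanks deleted.

Let $C$ be an event that depends on a fixed finite window. Two conditionally independent copies of $(s_j)$ given $\mathcal H_n$ place the same word of fair bits on two independent uniform subsets of $[-n,n]$ of the same size. This size is $(\frac23+o(1))(2n+1)$ in probability. So the two patterns of blanks in the window are asymptotically independent.

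Given the size, the numbers of bits to the left of the window are independent hypergeometric variables with variance of order $n$. With probability tending to $1$, they differ by more than the length of the window, and the two copies then read disjoint parts of the word. It follows that $\E[\Pr(C|\mathcal H_n)^2]\to\Pr(C)^2$, and so $\Pr(C|\mathcal H_n)\to\Pr(C)$ in $L^2$. Thus
\[
\Pr(E\cap C)=\E[1_E\Pr(C|\mathcal H_n)]\to\Pr(E)\Pr(C).
\]
The event $E$ is independent of every such $C$, so it has probability $0$ or $1$.

\end{document}
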